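# THE MINIMAX ℓ∞ THRESHOLD FOR COMPRESSIVE POISSON REGRESSION WITH ISOTROPIC DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Cevher bound the $\ell_\infty$ error of $\ell_1$-regularized Poisson regression when $n\gg M^2s^2\log^2p$. Here $s$ is the sparsity, $p$ is the dimension, and $M$ bounds the $\ell_1$-norm of each measurement vector on the support. We determine how far any estimator can relax this requirement when the log-intensities are bounded and the measurement vectors are drawn from a known isotropic law. For fixed $\gamma>0$ and
$$n=M^2\log p\cdot\exp\big(\gamma\sqrt{\log s\,\log\log s}\big),$$
the minimax $\ell_\infty$ error under the worst such law is $s^{\max\{1/2-\gamma^2,\,0\}+o(1)}\sqrt{(\log p)/n}$. The error is $O(\sqrt{(\log p)/n})$ if and only if, eventually, $n\ge M^2s^{\epsilon}\log p$ for some fixed $\epsilon>0$. Both statements assume $s\to\infty$, $s\le M^2\le n/\log p$, $p\ge\max\{n,s^5\}$ and $\log\log p\le\sqrt{\log s}$.

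***Index Terms*—** Poisson regression, minimax lower bound, $\ell_\infty$ estimation, sample complexity, moment matching

## 1. INTRODUCTION

In a linear model with a known isotropic design, all coefficients can be estimated to accuracy $\sqrt{(\log p)/n}$. In Poisson regression with the canonical link, errors in some coefficients bias the estimates of others. Li and Cevher [11] control this effect through $M=\|A_{\mathcal S}\|_\infty$, the largest $\ell_1$-norm of a measurement vector restricted to the support $\mathcal S$. This is their self-concordance parameter for the $\ell_\infty$-norm. Their guarantee requires $n\gg M^2s^2\log^2p$, and we ask how much of this requirement belongs to the statistical problem itself.

We answer this for bounded log-intensities and the worst known isotropic design law, under the scaling in Assumption A. Our contributions are as follows.

1. We find the minimax $\ell_\infty$ error across a phase transition that ends at
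$$n=M^2\log p\cdot\exp\Big((1+o(1))\sqrt{\tfrac12\log s\,\log\log s}\Big).$$
With a smaller constant in the exponent, every estimator loses a power of $s$ relative to the linear model. We determine that power.

2. We show that, for the rate $O(\sqrt{(\log p)/n})$, the exponent of $s$ in the sample size can be lowered from $2$ to any positive number, but not to zero.

3. We introduce the two arguments that make the bounds match. The lower bound uses many small coefficients to conceal fewer large ones, which together conceal a still larger one. The upper bound controls the error on many scales simultaneously.

Our results concern random designs, whereas [11] treats fixed designs. Our estimator searches over supports, and we do not claim that it is computationally efficient.

### Notations

We write $L:=\log p$ and
$$\Lambda:=\frac{n}{M^2L}.$$
The Poisson law with mean $\lambda$ is $\mathrm{Poi}(\lambda)$, and $(y)_l:=y(y-1)\cdots(y-l+1)$. Clipping a number at level $u$ means projecting it onto $[-u,u]$, and vectors are clipped entrywise. The symbol $\mathrm{dist}$ denotes Euclidean distance. The letter $C$ denotes constants that depend only on the bound $b$ of Section 3 and may change between occurrences.

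## 2. RELATED WORKS

The analyses in [11, 12] extend Wainwright's primal-dual witness method [17] and give sufficient conditions for $\ell_1$-regularized estimators. Coordinatewise guarantees in generalized linear models also follow from first-order expansions and debiasing [15, 16]; see [14] for the Poisson model. These methods allow an unknown design law, but their quadratic remainder leads to the condition $s\lesssim\sqrt n$, up to logarithmic factors. Our upper bound reaches $s=n^{1-\epsilon}$ when $M^2=s^{1+o(1)}$, as can happen for sparse measurement vectors. For dense $\pm1$ designs $M=s$, and it does not improve their condition.

The lower bounds of order $sL/n$ for inference on one coefficient in [4, 5] use an unknown design covariance. In the linear model, knowing the covariance removes that obstruction [4, 8]. Chen et al. [6] prove a quadratic sample barrier for $\ell_\infty$ recovery when the signal and noise may depend on the design. In our lower bound the design law is known and the parameter is independent of the measurement vectors. To our knowledge, no threshold of the kind proved here was known.

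Several of our tools are borrowed. Our polynomial corrections are instances of higher-order orthogonal moments [18, 13, 1]. The closest of these works is by Bonhomme, Jochmans and Weidner [1], who combine a fixed order with sample splitting and a sufficiently accurate pilot. We need a growing order, and constructing the pilot is the main difficulty. Pairing polynomial estimators with moment-matching priors comes from functional estimation [10, 9, 19]. Hiding a coefficient among many candidates by a second-moment bound comes from sparse detection [7].

## 3. PROBLEM FORMULATION

Fix $b>0$. Let $P$ be a known law on $\mathbb R^p$ that is *isotropic*, meaning $\mathbb E\,aa^\top=I$ for $a\sim P$. We observe $n$ independent pairs $(a_i,Y_i)$ with
$$a_i\sim P,\qquad Y_i\mid a_i\sim\mathrm{Poi}\big(e^{-\langle a_i,\theta^\natural\rangle}\big).$$
The parameter belongs to the set $\Theta(P)$ of vectors $\theta$ with at most $s$ non-zero entries such that
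$$\|a_{\mathrm{supp}(\theta)}\|_1\le M\quad\text{and}\quad|\langle a,\theta\rangle|\le b$$
for every $a$ in the support of $P$. These conditions bound the quantities $\|A_{\mathcal S}\|_\infty$ and $\lambda_{\max}$ of [11]. By isotropy $\|\theta\|_2\le b$ on $\Theta(P)$, and this set is compact.

**Definition 3.1.** The minimax error $R=R(n,p,s,M,b)$ is the infimum of all $\varepsilon$ with the following property. For every isotropic $P$, some estimator $\hat\theta$ satisfies
$$\sup_{\theta^\natural\in\Theta(P)}\mathbb P\big\{\|\hat\theta-\theta^\natural\|_\infty>\varepsilon\big\}\le\tfrac14 .$$

## 4. MAIN RESULT

We first specify the scaling and then state the theorems.

**Assumption A.** The number $b$ is fixed, $s\to\infty$, and
$$M^2\ge s,\qquad \Lambda\ge1,\qquad p\ge\max\{n,s^5\},\qquad \log\log p\le\sqrt{\log s}.$$

*Remark.* The condition $M^2\ge s$ is necessary for $\Theta(P)$ to contain a vector with $s$ non-zero entries, because then $s=\mathbb E\|a_{\mathcal S}\|_2^2\le M^2$.

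**Theorem 4.1.** *Let Assumption A hold, and let $\log\Lambda=(\gamma+o(1))\sqrt{\log s\,\log\log s}$ for a constant $\gamma>0$. Then*
$$R=s^{\max\{1/2-\gamma^2,\;0\}+o(1)}\sqrt{L/n}.$$

**Theorem 4.2.** *Under Assumption A, $R=O(\sqrt{L/n})$ if and only if $\liminf\,(\log\Lambda)/(\log s)>0$.*

Both upper bounds follow from a finite-sample result that does not need Assumption A.

**Theorem 4.3.** *There is a constant $C_0=C_0(b)$ with the following property. Let $M\ge1$ and $3\le n\le p$, and let $K\ge1$ be an integer with*
$$(C_0K)^{K+1}\log n\le\Lambda. \tag{1}$$
*For every isotropic $P$ there is an estimator such that, for each $\theta^\natural\in\Theta(P)$, with probability at least $1-3/p$,*
$$\|\hat\theta-\theta^\natural\|_\infty\le\left[(C_0K)^{K/2}+\sqrt{s\Lambda}\left(\frac{C_0K\log n}{\Lambda}\right)^{(K+1)/2}\right]\sqrt{\frac Ln}. \tag{2}$$

*Remark.* The linear model has no such transition. If $Y=\langle a,\theta^\natural\rangle+\mathcal N(0,1)$, then Lemma 5.1 applied to $a_jY$ gives error $C\sqrt{L/n}$ on the same class, for all $s$ and $M$.

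*Remark.* Our hard instances satisfy the assumptions of [11] for the expected Hessian $\bar H:=\mathbb E[e^{-\langle a,\theta^\natural\rangle}aa^\top]$. The columns have unit second moment, and $\bar H_{\mathcal S^c,\mathcal S}=0$ by Lemma 5.7, which is the strongest form of irrepresentability. Since $\bar H\succeq e^{-b}I$, the condition $\langle v,\bar H_{\mathcal S,\mathcal S}v\rangle\ge\mu\|v\|_1\|v\|_\infty$ holds with $\mu=e^{-b}|\mathcal S|^{-1/2}$.

This order of $\mu$ is the best possible for bounded intensities, although Corollary 4.1 of [11] treats $\mu$ as a constant. Indeed, let an $s\times s$ matrix $H$ have diagonal entries at most $\lambda_{\max}$. Take $v=(\pm1,\pm z,\dots,\pm z)$ with independent signs and $z=1/(1+\sqrt s)$. Then $\|v\|_1\|v\|_\infty=\sqrt s$ and $\mathbb E\langle v,Hv\rangle\le2\lambda_{\max}z\sqrt s$, so $\mu\le2\lambda_{\max}/(1+\sqrt s)$.

## 5. PROOF OF THE MAIN RESULT

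This section gives the estimator and the hard instances, and derives the theorems. All lemmas are proved in Section 6.

### 5.1. The upper bound

We assume (1) with $C_0$ sufficiently large. In particular, $n$ exceeds any required constant. The first lemma is a standard truncation bound (cf. [3]).

**Lemma 5.1.** *Let $X_1,\dots,X_N$ be i.i.d. with $\mathbb EX_1^2\le\sigma^2$. Clip them at level $\sigma\sqrt{N/(4L)}$ and average. With probability at least $1-2p^{-4}$, the result is within $8\sigma\sqrt{L/N}$ of $\mathbb EX_1$.*

The second lemma discards parameters that mispredict too many intensities.

**Lemma 5.2.** *From $\lfloor n/3\rfloor$ observations one can compute a compact set $\Theta'\subseteq\Theta(P)$ such that, with probability at least $1-1/p$, we have $\theta^\natural\in\Theta'$ and every $\theta\in\Theta'$ satisfies*
$$P\Big\{a:|\langle a,\theta^\natural-\theta\rangle|>\tfrac1{10}\Big\}\le\frac{CL}{n}\,\#\Big\{j:|\theta^\natural_j-\theta_j|>\tfrac1{80M}\Big\}.$$

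We now define the corrections. Given a pilot $\tilde\theta\in\Theta(P)$, put $D:=\theta^\natural-\tilde\theta$ and $d:=\langle a,D\rangle$. For $1\le k\le K$, expand the Taylor polynomial of $-\log u$ as
$$g_k(u):=\sum_{l=1}^k\frac{(1-u)^l}{l}=\sum_{l=0}^kc_{kl}u^l,$$
and set
$$\psi_k:=\sum_{l=0}^kc_{kl}\,(Y)_l\,e^{l\langle a,\tilde\theta\rangle}.$$
Since $\mathbb E(Y)_l=\lambda^l$ for $Y\sim\mathrm{Poi}(\lambda)$, we have $\mathbb E[\psi_k\mid a]=d+r_k(d)$, where $r_k(z):=g_k(e^{-z})-z$. The remainder satisfies
$$r_k(0)=0,\qquad r_k'(z)=-(1-e^{-z})^k. \tag{3}$$
Moreover, $\sum_l|c_{kl}|\le2^{k+1}$, and for $\lambda\le e^b$,
$$\mathbb E(Y)_l^2=\sum_{j=0}^l\binom lj^2j!\,\lambda^{2l-j}\le l!\,4^le^{2bl}.$$
Hence $\mathbb E[\psi_k^2\mid a]\le\Gamma^{2k}$ with $\Gamma:=8e^{2b}\sqrt K$. By isotropy, $\mathbb E(a_j\psi_k)^2\le\Gamma^{2k}$ for every coordinate $j$.

Use the first third of the sample for Lemma 5.2. Split the second third into $T:=\lceil2\log_2n\rceil$ folds of size $N:=\lfloor n/(3T)\rfloor$, and define
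$$\varepsilon_k:=8\Gamma^k\sqrt{L/N},\qquad B_*:=2\varepsilon_1\sqrt{2s},\qquad\beta:=10M\varepsilon_1.$$
By (1),
$$\beta\le C\sqrt{\frac{K\log n}{\Lambda}},\qquad\beta(2\Gamma)^K\le\frac1{32}. \tag{4}$$

On a fold independent of the pilot, let $Z_k$ be $\tilde\theta$ plus the entrywise clipped mean of $a\psi_k$. Isotropy gives $\mathbb E[ad]=D$. Bessel's inequality gives $\|\mathbb E[a\,r_k(d)]\|_2\le\|r_k(d)\|_{L^2(P)}$. Thus, whenever the bound of Lemma 5.1 holds in every coordinate,
$$\mathrm{dist}\big(Z_k-\theta^\natural,[-\varepsilon_k,\varepsilon_k]^p\big)\le\|r_k(d)\|_{L^2(P)}. \tag{5}$$

Call the pilot *$(B,\xi)$-accurate* if
$$\mathrm{dist}\big(D,[-2\varepsilon_k,2\varepsilon_k]^p\big)\le B\xi^k\qquad\text{for all }1\le k\le K.$$

**Lemma 5.3.** *On the event of Lemma 5.2, let $\tilde\theta\in\Theta'$ be $(B,\xi)$-accurate, with $B\ge B_*$ and $32\beta\le\xi\le1$. Then*
$$\|r_k(d)\|_{L^2(P)}\le\tfrac12B(\xi/2)^k\qquad\text{for all }1\le k\le K.$$

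*Proof of Theorem 4.3.* Given a pilot as in Lemma 5.3, compute $Z_1,\dots,Z_K$ on a fresh fold. Take as the new pilot the lexicographically first $\theta\in\Theta'$ with
$$\mathrm{dist}\big(Z_k-\theta,[-\varepsilon_k,\varepsilon_k]^p\big)\le\tfrac12B(\xi/2)^k\qquad\text{for all }k\le K.$$
If there is none, stop and output $0$. By (5) and Lemma 5.3, $\theta^\natural$ is feasible. The triangle inequality then shows that the new pilot is $(B,\xi/2)$-accurate. It is therefore also $(B/2,\xi)$-accurate.

Every point of $\Theta'$ is $(2b,1)$-accurate. Start from one, and halve $B$ until the pilot is $(B_*,1)$-accurate. Then halve $\xi$ until it is $(B_*,32\beta)$-accurate. Since $B_*,\beta\ge n^{-1/2}$, this takes at most $T$ folds.

Finally, let $\hat\theta$ be $Z_K$ computed on the last third of the sample. By Lemma 5.3 and the argument for (5),
$$\|\hat\theta-\theta^\natural\|_\infty\le C\Gamma^K\sqrt{L/n}+B_*(16\beta)^K.$$
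Since $B_*\le\beta\sqrt s/M=\beta\sqrt{s\Lambda L/n}$, the bound (2) follows from (4). Applying Lemma 5.1 conditionally on the earlier folds, the total failure probability is at most $1/p+2pK(T+1)p^{-4}\le3/p$. □

### 5.2. The lower bound

The following count motivates the construction. A coefficient of size $1/M$ is $\sqrt\Lambda$ times the detection level $\sqrt{L/n}$. Concealing it requires matching about $k$ moments, where $k!\approx\Lambda$, and this uses about $\Lambda^k$ undetectable coefficients. We can therefore conceal about $s/\Lambda^k$ coefficients of size $1/M$. Each of these changes a few intensities by a constant factor, and those changes conceal one further coefficient.

We need three lemmas.

**Lemma 5.4.** *Let $0<\delta\le1/4$ and $k\ge1$. Let $F,F',F''$ be mixtures of $\mathrm{Poi}(\lambda)$ over $\lambda\in[e^{-\delta},e^\delta]$. If the mixing laws of $F$ and $F'$ have equal moments of all orders below $k$, then*
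$$\sum_y\frac{(F(y)-F'(y))^2}{F''(y)}\le\frac{4(3\delta)^{2k}}{k!}.$$

**Lemma 5.5.** *Let $0<\delta\le1/4$ and $k\ge3$. There are random variables $V_+,V_-\in[-\delta,\delta]$ such that $e^{-V_+}$ and $e^{-V_-}$ have equal moments of all orders below $k$, and*
$$\mathbb EV_\pm=\pm h,\qquad(\delta/14)^k\le h\le\delta^k,\qquad\mathrm{Var}\,V_\pm\ge\frac{\delta^2}{16k}.$$

**Lemma 5.6.** *Let $(U_i,X_{i1},\dots,X_{iq})$, $i\le N$, be independent, with $X_{i1},\dots,X_{iq}$ i.i.d. given $U_i$. Under $\mathbb Q_c$, $1\le c\le q$, draw the $Y_i$ independently from a kernel $F(\cdot\mid U_i,X_{ic})$. Under $\mathbb Q_0$, draw them from $\bar F(\cdot\mid U_i):=\mathbb E[F(\cdot\mid U_i,X_{i1})\mid U_i]$. Suppose that $\chi^2(F(\cdot\mid U_i,X_{i1})\,\|\,\bar F(\cdot\mid U_i))\le\kappa_i$ almost surely. Then the joint laws satisfy*
$$\mathrm{KL}\Big(\frac1q\sum_{c=1}^q\mathbb Q_c\,\Big\|\,\mathbb Q_0\Big)\le\frac1q\prod_{i\le N}(1+\kappa_i).$$

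**Parameters.** Let Assumption A hold. For an integer $k\ge3$, put
$$q:=\lfloor p^{1/3}\rfloor,\qquad\delta_0:=\min\{b,\tfrac14\},\qquad\delta:=\frac{\delta_0}{100\sqrt{k\Lambda}},$$
$$\pi_1:=\frac{256k}{M^2},\qquad\tau_k:=\frac{k!}{20480\,k\,42^{2k}\Lambda}.$$
Let $V_\pm$ and $h$ come from Lemma 5.5 with $(k,\delta)$. Let $V^0_\pm$ and $h_0$ come from it with $(k_0,\delta_0)$, where $k_0\ge3$ is the least integer with $k_0!\ge s^2L$. Then $k_0=O(\log s/\log\log s)$, so $h_0=s^{-o(1)}$.

We will choose positive integers $m,t$ with
$$1024\,kmt\le s,\qquad th^2\le\tau_k, \tag{6}$$
and a number $\pi_0\in\{0,L/(50n)\}$. When $\pi_0>0$ we also require
$$th^2\ge1,\qquad m\ge200\Lambda. \tag{7}$$

**The design.** Each row first receives a random type. For $1\le u\le m$ and $1\le r\le t$, type $(u,0)$ has probability $\pi_0$ and type $(u,r)$ has probability $\pi_1$. These probabilities sum to at most $1/50+1/4$. All other rows are *idle*.

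Given the type, generate the following features. Each is zero on the types not listed for it.

- The *root* $\phi_0$ equals $h_0$ on all types $(u,0)$. It is omitted if $\pi_0=0$.
- A *parent* $\phi_j$ is indexed by $j=(u,\sigma,c)$, where $\sigma=\pm1$ and $1\le c\le q$. On type $(u,0)$ it is a copy of $V^0_\sigma-\sigma h_0$. On types $(u,r)$ with $r\ge1$ it equals $hw_j$, where $w_j$ is a uniform sign.
- A *child* $\phi_{j,r,c'}$ of this parent is indexed by $1\le r\le t$ and $1\le c'\le q$. On type $(u,r)$ it is a copy of $V_{w_j}-hw_j$.

All signs and copies are drawn independently in each row, except that a child uses its parent's sign. There are at most $5mtq^2\le p$ such features. Complete them to $p$ features with independent signs supported on the idle rows. Divide each feature by its $L^2$-norm, and let $P$ be the law of the resulting vector $a$.

**The priors.** Under the prior $\Pi_\sigma$, $\sigma=\pm1$, choose a parent $j_u=(u,\sigma,c_u)$ for each $u$. For each $u$ and $r\ge1$, choose a child $(j_u,r,c'_{ur})$. All choices are uniform and independent. Define $\theta^\natural$ by
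$$\langle a,\theta^\natural\rangle=\sigma\phi_0+\sum_u\phi_{j_u}+\sum_{u,r}\phi_{j_u,r,c'_{ur}}. \tag{8}$$
Thus each selected feature has its $L^2$-norm as its coefficient, with the sign $\sigma$ for the root. Let $\mathbb P_\sigma$ be the law of the sample when $\theta^\natural\sim\Pi_\sigma$.

**Lemma 5.7.** *Assume (6), and also (7) if $\pi_0>0$. Then $P$ is isotropic. Every parameter in either prior lies in $\Theta(P)$ and has $\bar H_{\mathcal S^c,\mathcal S}=0$. Moreover, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$.*

Suppose the supports of the two priors are at $\ell_\infty$-distance at least $\Delta$. Then $R\ge\Delta/2$ for large $s$. Otherwise an estimator would yield a test with both error probabilities at most $1/4$, contradicting Lemma 5.7. We use this with two choices of parameters.

### 5.3. Proof of Theorem 4.2

Suppose that eventually $\Lambda\ge s^\epsilon$, and fix an integer $K>1/\epsilon$. Since $\log n=s^{o(1)}$, condition (1) holds for large $s$, and the second term in the bracket in (2) tends to zero. Hence $R=O(\sqrt{L/n})$.

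Otherwise, pass to a subsequence on which $\Lambda=s^{o(1)}$. Fix $k\ge3$ and take
$$\pi_0=0,\qquad m=1,\qquad t=\lfloor\tau_k/h^2\rfloor.$$
We have $h^2\le(160000k\Lambda)^{-k}\le\tau_k$, so $t\ge1$ and $th^2\ge\tau_k/2$. Also $t=O(\Lambda^k)=s^{o(1)}$, so (6) holds for large $s$.

A parent selected under one prior has coefficient zero under the other. We may therefore take
$$\Delta^2=t\pi_1h^2\ge\frac{k!}{160\cdot42^{2k}}\cdot\frac Ln.$$
As $k$ was arbitrary,
$$\Lambda=s^{o(1)}\quad\Longrightarrow\quad R\big/\sqrt{L/n}\to\infty. \tag{9}$$
This proves the theorem. □

### 5.4. Proof of Theorem 4.1

Put $x:=\log\Lambda$. Then
$$x^2/\log x=(2\gamma^2+o(1))\log s,\qquad\log\log n=o(x),\qquad\Lambda=s^{o(1)}.$$

For the upper bound, fix $\eta\in(0,1)$ and let $K=\lfloor(1-\eta)x/\log x\rfloor$. Condition (1) holds for large $s$. The first term in the bracket in (2) is at most $\sqrt\Lambda=s^{o(1)}$. The logarithm of the second is
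$$\tfrac12\log s-(1+o(1))\tfrac12Kx=\big(\tfrac12-(1-\eta)\gamma^2+o(1)\big)\log s.$$
Letting $\eta\downarrow0$ gives the upper bound.

For $\gamma^2\ge1/2$, the lower bound follows from (9). For $\gamma^2<1/2$, let $k\ge3$ be the least integer with $\tau_k\ge2$. Stirling's formula gives $k=(1+o(1))x/\log x$. Take
$$\pi_0=\frac L{50n},\qquad t=\lceil h^{-2}\rceil,\qquad m=\Big\lfloor\frac s{1024kt}\Big\rfloor.$$
Then $1\le th^2\le2$, and
$$\log t\le\log2+2k\log(14/\delta)=(2\gamma^2+o(1))\log s.$$
Hence $m\ge s^{1-2\gamma^2-o(1)}$, and (6) and (7) hold for large $s$. The root has coefficient $\sigma h_0\sqrt{m\pi_0}$ under $\Pi_\sigma$. Therefore
$$R\ge h_0\sqrt{m\pi_0}\ge s^{1/2-\gamma^2-o(1)}\sqrt{L/n}.\qquad\square$$

*Remark.* For $\gamma^2<1/2$, the proof shows that even the sign of a coefficient of this size cannot be determined. The hard instances also contain much smaller coefficients. They therefore give no such lower bound when every non-zero coefficient is assumed large.

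## 6. TECHNICAL SUPPLEMENTS

### 6.1. Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Clipping at level $u$ changes the mean by at most $\sigma^2/u$. By Bernstein's inequality, the clipped average is within $\sigma\sqrt{8L/N}+16uL/(3N)$ of its mean with probability at least $1-2p^{-4}$. For the stated $u$, these terms sum to less than $8\sigma\sqrt{L/N}$. □

*Proof of Lemma 5.2.* In this proof $N=\lfloor n/3\rfloor$. For $t\ge1$, let $\mathcal G_t$ consist of the sets $\{a:\langle a,v\rangle>1\}$ with $|\mathrm{supp}(v)|\le t$. By Sauer's lemma, $\mathcal G_t$ has at most $p^t(2N+1)^{t+1}\le p^{3t}$ traces on any $2N$ points. Put
$$N_G:=\#\{i\le N:a_i\in G\},\qquad W_G(\theta):=\sum_{i\le N:\,a_i\in G}Y_ie^{\langle a_i,\theta\rangle}.$$
Let $\Theta'$ be the set of $\theta\in\Theta(P)$ such that
$$|W_G(\theta)-N_G|\le N_G/200+1400e^btL\qquad\text{for all }t\ge1,\ G\in\mathcal G_t. \tag{10}$$
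It is a closed subset of $\Theta(P)$, hence compact.

Condition on the design, and write $\lambda_i=e^{-\langle a_i,\theta^\natural\rangle}$. For $|z|\le e^{-b}$,
$$\log\mathbb E\,e^{z(W_G(\theta^\natural)-N_G)}=\sum_{a_i\in G}\lambda_i\big(e^{z/\lambda_i}-1-z/\lambda_i\big)\le z^2e^bN_G.$$
Taking $z=\pm e^{-b}/200$ shows that $\theta^\natural$ violates (10) for a given trace with probability at most $2p^{-7t}$. Thus $\mathbb P\{\theta^\natural\notin\Theta'\}\le\sum_t2p^{-4t}$.

We next use the Vapnik–Chervonenkis relative deviation bound [2, Theorem 5.1]. If a class has at most $S$ traces on any $2N$ points, then with probability at least $1-\eta$ each member satisfies
$$P(G)-N_G/N\le2\sqrt{P(G)\log(4S/\eta)/N}.$$
Applying this to each $\mathcal G_t$ with $\eta=p^{-4t}$ gives
$$P(G)\le2N_G/N+CtL/N\qquad\text{for all }t\ge1,\ G\in\mathcal G_t. \tag{11}$$
The total failure probability is at most $\sum_t3p^{-4t}\le1/p$.

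Now fix $\theta\in\Theta'$ and put $d=\langle a,\theta^\natural-\theta\rangle$. Let $v$ retain the entries of $\theta^\natural-\theta$ that exceed $1/(80M)$ in absolute value, and let $t$ be their number. Both parameters lie in $\Theta(P)$, so $|d-\langle a,v\rangle|\le1/40$. If $t=0$, the claim follows.

Otherwise, $|d|>1/10$ implies $a\in G_+\cup G_-$, where
$$G_\pm:=\{a:\pm\langle a,v\rangle>1/20\}\in\mathcal G_t.$$
On $G_+$ we have $d>1/40$, so $W_{G_+}(\theta)\le e^{-1/40}W_{G_+}(\theta^\natural)$. Apply (10) to both parameters. Since $1.005\,e^{-1/40}<0.99$, this yields $N_{G_+}\le CtL$. Exchanging the two parameters gives the same bound for $G_-$. The lemma follows from (11). □

### 6.2. Proof of Lemma 5.3

For $1\le j\le K$, let $D^{(j)}$ be $D$ clipped at level $2\varepsilon_j$. Set $D^{(0)}=0$, $D^{(K+1)}=D$ and $d_j=\langle a,D^{(j)}\rangle$. By isotropy,
$$\|d_{j+1}-d_j\|_{L^2(P)}\le B\xi^j\qquad(0\le j\le K). \tag{12}$$
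For $j=0$ this uses $|\mathrm{supp}(D)|\le2s$ and $B\ge B_*$. For $j\ge1$ it uses the accuracy of the pilot and the entrywise inequality $|D^{(j+1)}-D^{(j)}|\le|D-D^{(j)}|$.

Both parameters lie in $\Theta(P)$, so $|d_j|\le4M\varepsilon_j$ for $1\le j\le K$. Also $M\varepsilon_K\le1/640$ by (4).

*Rows with $|d|\le1/10$.* Here every $d_j$ lies in $[-1/10,1/10]$. On this interval, (3) gives $|r_k'(z)|\le\min\{2|z|,1/8\}^k$. Telescoping along $d_0,\dots,d_{K+1}$ and using (12), we obtain
$$\big\|r_k(d)\mathbf 1_{|d|\le1/10}\big\|_{L^2(P)}\le B\sum_{j=0}^{K-1}(\beta\Gamma^j)^k\xi^j+8^{-k}B\xi^K.$$
By $\beta\le\xi/32$ and (4),
$$\beta(2\Gamma)^j=\beta^{1-j/K}\big(\beta(2\Gamma)^K\big)^{j/K}\le\xi^{1-j/K}/32.$$
Since $k\le K$ and $\xi\le1$, it follows that
$$(\beta\Gamma^j)^k\xi^j\le32^{-k}2^{-j}\xi^{k+j(1-k/K)}\le32^{-k}2^{-j}\xi^k.$$
These rows therefore contribute at most $(2\cdot32^{-k}+8^{-k})B\xi^k$.

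*Rows with $|d|>1/10$.* An entry of $D$ larger than $1/(80M)$ in absolute value exceeds $2\varepsilon_K$ by at least $1/(160M)$. There are thus at most $(160MB\xi^K)^2$ such entries. Lemma 5.2 gives
$$P\{|d|>1/10\}\le CB^2\xi^{2K}/\Lambda.$$
Since $|d|\le2b$, (3) gives $|r_k(d)|\le2be^{2bk}$. These rows contribute at most $Ce^{2bk}B\xi^K/\sqrt\Lambda$, which is at most $32^{-k}B\xi^k$ by (1).

Adding the two contributions gives
$$\|r_k(d)\|_{L^2(P)}\le\big(3\cdot16^{-k}+4^{-k}\big)B(\xi/2)^k\le\tfrac12B(\xi/2)^k.\qquad\square$$

### 6.3. Proofs of Lemmas 5.4–5.6

*Proof of Lemma 5.4.* Let $\lambda_0=e^{-\delta}$ and $F_0=\mathrm{Poi}(\lambda_0)$. For $\lambda$ in the stated interval, $\mathrm{Poi}(\lambda)(y)\ge e^{\lambda_0-\lambda}F_0(y)\ge F_0(y)/2$. Hence $F''\ge F_0/2$.

Put $z=(\lambda-\lambda_0)/\sqrt{\lambda_0}\in[0,3\delta]$, and define $z'$ likewise from $\lambda'$. Direct summation gives
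$$\sum_y\frac{\mathrm{Poi}(\lambda)(y)\,\mathrm{Poi}(\lambda')(y)}{F_0(y)}=e^{zz'}.$$
Writing $\mathbb E,\mathbb E'$ for the two mixing laws and expanding the exponential,
$$\sum_y\frac{(F-F')^2}{F_0}=\sum_{l\ge k}\frac{(\mathbb Ez^l-\mathbb E'z^l)^2}{l!}\le e^{9/16}\frac{(3\delta)^{2k}}{k!}.$$
The claim follows since $e^{9/16}<2$. □

*Proof of Lemma 5.5.* Let $J\sim\mathrm{Bin}(k,1/2)$. For smooth $f$, the mean value theorem for finite differences gives some $\zeta\in[0,k]$ with
$$\mathbb E[f(J)\mid J\text{ even}]-\mathbb E[f(J)\mid J\text{ odd}]=(-1)^k2^{1-k}f^{(k)}(\zeta). \tag{13}$$
The two conditional laws therefore have equal moments of all orders below $k$. As $k\ge3$, both have variance $k/4$.

Take $f(j)=\log(1+\delta j/k)\in[0,\delta]$. Let $V_\pm$ have the two conditional laws of $\mathbb Ef(J)-f(J)$, labelled so that $V_+$ has positive mean. Then $e^{-V_\pm}$ is the same affine function of $J$ in both cases, so the required moments agree. By (13), the means are $\pm h$ with
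$$h=(k-1)!\,\Big(\frac{\delta}{2k}\Big)^k(1+\delta\zeta/k)^{-k}.$$
The bounds on $h$ follow from $(2e)^{-k}\le(k-1)!/k^k\le1$ and $1+\delta\le5/4$. Finally, $f'\ge\delta/(2k)$ on $[0,k]$, so $\mathrm{Var}\,V_\pm\ge(\delta/2k)^2\,k/4$. □

*Proof of Lemma 5.6.* Let $G_c=d\mathbb Q_c/d\mathbb Q_0$. Under $\mathbb Q_0$, given all $(U_i,Y_i)$, the variables $G_1,\dots,G_q$ are independent with mean one. Hence $\mathbb E_0G_cG_{c'}=1$ for $c\ne c'$, while $\mathbb E_0G_c^2\le\prod_i(1+\kappa_i)$. The $\chi^2$-divergence of the mixture from $\mathbb Q_0$ is therefore at most $q^{-1}\prod_i(1+\kappa_i)$, and $\mathrm{KL}\le\chi^2$. □

### 6.4. Proof of Lemma 5.7

*Isotropy.* Each child is centered given the type and all other features. Given the type, the parents and the idle features are independent and centered, and the root is constant. Distinct features are therefore orthogonal, so $P$ is isotropic. Every unselected feature is also centered given the type and the selected features. This gives $\bar H_{\mathcal S^c,\mathcal S}=0$.

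*Membership in $\Theta(P)$.* The support has at most $1+m+mt\le s$ elements. The predictor (8) is a copy of $V^0_\sigma$ on type $(u,0)$, a copy of $V_{w_{j_u}}$ on type $(u,r)$ with $r\ge1$, and zero on idle rows. It is thus bounded by $b$.

In any row, at most two selected features are non-zero. It suffices to check that each satisfies $\sup\phi^2/\mathbb E\phi^2\le M^2/4$.

- For a child, the ratio is at most $4\delta^2/(\pi_1\delta^2/16k)=M^2/4$.
- For a parent with $\pi_0=0$, it equals $1/(t\pi_1)$. If $\pi_0>0$, then $|\phi|\le1$ and $\mathbb E\phi^2\ge t\pi_1h^2\ge\pi_1$ by (7). In both cases the ratio is at most $1/\pi_1\le M^2/4$.
- For the root, it equals $1/(m\pi_0)=50\Lambda M^2/m\le M^2/4$ by (7).

*Indistinguishability.* Add the row types to the data, which can only increase total variation. Let $F_\pm$ and $F^0_\pm$ be the Poisson mixtures with intensities $e^{-V_\pm}$ and $e^{-V^0_\pm}$. We apply Lemma 5.6 conditionally on the types and then average. If $\kappa_i$ is a fixed function of the type of row $i$, then
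$$\mathbb E\prod_{i\le n}(1+\kappa_i)\le\exp(n\,\mathbb E\kappa_1). \tag{14}$$

*Step 1: the children.* Obtain $\mathbb P'_\sigma$ from $\mathbb P_\sigma$ by drawing the response from $F_{w_{j_u}}$ on each row of type $(u,r)$ with $r\ge1$. Given the types and the selected parents, the groups of rows of different types are independent under both laws.

Apply Lemma 5.6 to the group of type $(u,r)$. The candidates are the $q$ children $(j_u,r,c')$, and $U_i$ contains all other features. Lemma 5.4 with no matched moments gives $\kappa_i=36\delta^2$ on this group, and $36n\pi_1\delta^2\le L/10$. By additivity and convexity of KL, and by (14),
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P'_\sigma)\le mt\,p^{1/10}/q\le2p^{-1/30}.$$

*Step 2: the parents.* Define $\mathbb P''_\sigma$ by drawing responses independently of the features given the types. Use $F^0_\sigma$ on types $(u,0)$, use $(F_++F_-)/2$ on types $(u,r)$ with $r\ge1$, and use $\mathrm{Poi}(1)$ on idle rows. Given the types, the groups of rows with different first index $u$ are independent under $\mathbb P'_\sigma$ and $\mathbb P''_\sigma$.

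Apply Lemma 5.6 to the group with first index $u$. Candidate $c$ is now the parent $(u,\sigma,c)$ together with all its children. By Lemmas 5.4 and 5.5 we may take
$$\kappa_i=36\delta_0^2\ \text{ on type }(u,0),\qquad\kappa_i=\frac{4\cdot42^{2k}h^2}{k!}\ \text{ on types }(u,r),\ r\ge1.$$
By (6),
$$n\,\mathbb E\kappa_1\le36n\pi_0\delta_0^2+\frac{4\cdot42^{2k}\,n\pi_1\tau_k}{k!}\le\frac L{20}+\frac L{20}.$$
Hence $\mathrm{KL}(\mathbb P'_\sigma\|\mathbb P''_\sigma)\le m\,p^{1/10}/q\le2p^{-1/30}$.

*Step 3: the root.* The laws $\mathbb P''_+$ and $\mathbb P''_-$ differ only in the responses on types $(u,0)$. By Lemma 5.4 and the choice of $k_0$,
$$\mathrm{KL}(\mathbb P''_+\|\mathbb P''_-)\le nm\pi_0\,\frac{4(3\delta_0)^{2k_0}}{k_0!}\le\frac1s.$$

Pinsker's inequality and the triangle inequality now give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$. □
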